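# Utility and Max-Min Diversity at the Same Time under Exact Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We select exactly $k_i$ points from each of $m$ groups in a metric space, and ask for both a high monotone submodular utility and a large minimum pairwise distance. Given any attainable distance $\gamma$, we find in quasi-polynomial time an exactly fair set with minimum distance at least $\gamma/20$. Its utility is within $O(\log m)$ of the best fair set with minimum distance at least $\gamma$. The result extends to the bases of any matroid of rank $k$, with $O(\log k)$ in place of $O(\log m)$.

With quasi-polynomially many value queries, no algorithm achieves utility ratio $o(\log m/\log\log m)$, whatever finite loss in distance it accepts. The core of our algorithm is a polynomial-time reduction, with constant losses, to submodular orienteering and to diversification without utility. We also show that, for unbounded $m$, the weighted sum of the two objectives is NP-hard to approximate within $3-\varepsilon$.

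## 1 Introduction and problem definition

Consider a news digest that must take a prescribed number of articles from each outlet. The articles should cover the day's topics, and no two should be near-duplicates. Moumoulidou [14] models coverage by a submodular function, dissimilarity by the Max-Min objective, and the quotas by fairness constraints. Her two-round algorithm optimizes each objective separately and returns the better set. This approximates the sum of the objectives, but the digest may contain duplicates or cover almost nothing. We ask whether one exactly fair set can do well on both.

**Problem Definition:** The input is a set $\mathcal X$ of $n$ points with a metric $d$, a partition into groups $\mathcal X_1,\dots,\mathcal X_m$, quotas $k_i\ge1$ with sum $k\ge2$, and a value oracle for a monotone submodular function $f$. We normalize $f(\emptyset)=0$ and write $f(T\mid Y)=f(T\cup Y)-f(Y)$. A set $S$ is *fair* if $|S\cap\mathcal X_i|=k_i$ for all $i$, and $div(S)$ is its minimum pairwise distance. The problem of [14] is

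$$\text{maximize } f(S)+\lambda\, div(S)\quad\text{over fair sets } S. \tag{1}$$

To control the two terms separately, let

$$\mathrm{OPT}_\gamma=\max\{f(O): O\text{ fair},\ div(O)\ge\gamma\}.$$

A **$(\beta,\rho)$-approximation** receives $\gamma>0$ for which such an $O$ exists. It returns a fair $S$ with

$$f(S)\ge \mathrm{OPT}_\gamma/\beta\qquad\text{and}\qquad div(S)\ge\gamma/\rho. \tag{2}$$

Running it for every pairwise distance $\gamma$ approximates the whole trade-off curve. All ratios in this paper are at least 1, and a randomized algorithm must succeed with probability at least $2/3$.

Our results allow any number of groups.

- There is an $(O(\log m),20)$-approximation running in time $n^{O(\log k)}$ (Theorem 3).
- Any $\rho$-approximation for diversity alone and any $\alpha$-approximation for submodular orienteering give an $(O(\alpha),5\rho)$-approximation, with polynomial overhead (Theorems 1 and 3).
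- With quasi-polynomially many queries, $\beta=\Omega(\log m/\log\log m)$ is necessary for every $\rho$ (Theorem 4).
- For polynomial-time algorithms, a constant ratio $c\ge2$ for problem (1) yields ratio $c-1+\varepsilon$ for diversity alone. Problem (1) is NP-hard to approximate within $3-\varepsilon$, even for coverage functions (Theorem 5).

Diversity alone is NP-hard to approximate within any factor below 2 [19]. So in quasi-polynomial time our utility ratio is optimal up to a factor $O(\log\log m)$. Our diversity ratio is optimal up to a constant unless NP has quasi-polynomial algorithms.

## 2 Background and related work

***Fairness constraints as a matroid:*** Fair sets are the bases of a partition matroid. Our algorithms work for any matroid $\mathcal M$ of rank $k$ with an independence oracle. In that setting, read "basis" for "fair set" in the definitions above.

**Definition 1. (Exchange graph)** *Let $S$ be independent in matroids $\mathcal M_1$ and $\mathcal M_2$. For $y\in S$ and $x\notin S$, the exchange graph has an arc $y\to x$ if $S-y+x$ is independent in $\mathcal M_1$. It has an arc $x\to y$ if $S-y+x$ is independent in $\mathcal M_2$.*

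We use three standard facts [22, Chapters 39 and 41].

- **(F1)** If $O$ is a common independent set with $|O|=|S|$, then $S\triangle O$ can be partitioned into directed cycles.
- **(F2)** Given weights $c$, assign length $c(y)$ to $y\in S$ and $-c(x)$ to $x\notin S$. Then $S$ has maximum weight among common independent sets of its size if and only if no cycle has negative length.
- **(F3)** The intersection of two matroid polytopes is integral, and weighted matroid intersection is solvable in polynomial time.

***Diversity Maximization:*** For fair Max-Min diversification without utility, the ratio $3m-1$ of FAIR-FLOW [14, 15] was improved to $(m+1)(1+\varepsilon)$ in polynomial time [1]. Recent work gives ratio 6 in time $2^{O(m2^m)}\mathrm{poly}(n)$ [12], ratio 4 in time $2^{O(k)}\mathrm{poly}(n)$ [13], and ratio 4 for constant $m$ [2].

The two-round method for the sum goes back to [7]. GIST [8] approximates the sum within $2+\varepsilon$ when the only constraint is an upper bound on the size. We know of no earlier guarantee of the form (2) for general metrics and exact quotas on arbitrarily many groups.

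***Submodular Maximization:*** A single matroid constraint admits ratio $e/(e-1)$ in expectation [3]. We also need the following problem.

**Definition 2. (Submodular orienteering)** *The input is a digraph with nonnegative integer arc lengths, a monotone submodular reward on vertices, two possibly equal endpoints, and a budget $\Lambda$. An $\alpha$-approximation with hop bound $q$ returns a walk between the endpoints of length at most $\Lambda$. Its reward is at least $1/\alpha$ times that of every such walk with at most $q$ arcs.*

On $n$ vertices, $\alpha=O(\log q)$ is achievable in time $(n\log\Lambda)^{O(\log q)}$ [5], and $\alpha=O(q^\varepsilon)$ in time $n^{O(1/\varepsilon)}$ [21]. These forms are stated in [6, Theorems 16 and 17]. In polynomial time, [20] obtains $2^{O(\sqrt{\log n\log\log n})}$, and the preprint [23] reports a logarithmic ratio. Our reduction accepts any such subroutine, and none of our stated bounds depends on [23].

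The closest earlier work is by Chekuri et al. [6]. They show that submodular maximization over the common bases of two matroids is equivalent to orienteering up to constant factors. They also prove conditional hardness for bipartite perfect matchings. Their setting covers our problem when the points form tight, well-separated clusters. We take from them the idea of running orienteering on an exchange graph.

In a general metric, closeness is not transitive and does not define a matroid. Clustering the points and discarding the boundaries is not enough, since losing one point can destroy a long exchange cycle. Section 3 addresses this difficulty.

Other ingredients also have precedents. The frozen marginal weights in our local search follow [4]. Lemma 1 is an instance of the closure properties of valuated matroids [16]. Theorem 2 adapts Haxell's alternating trees [11], layered as in [18]; related exchanges appear in [12]. Section 4 combines hidden-set arguments [17] with recursive composition in the style of [10].

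## 3 Approach

We start from a diverse basis $S_0$ that may have no utility. Balls around its points define a partition matroid. Points outside the balls are admitted one at a time, at a price that pays for evicting their close neighbors. A final step removes the conflicts across ball boundaries.

**Theorem 1.** *Let $q=2k$ for a general matroid and $q=2m$ for fairness constraints. Suppose we are given $\delta>0$, a basis $S_0$ with $div(S_0)\ge\delta$, and an $\alpha$-approximation for orienteering with hop bound $q$, where $\alpha\le \mathrm{poly}(n)$. Using polynomial time and polynomially many orienteering calls, we can find a basis $S^*$ with*

$$div(S^*)\ge\frac\delta5,\qquad f(S^*)\ge\frac{\mathrm{OPT}_\delta}{16(\alpha+1)}.$$

*Each call has $n$ vertices and polynomially bounded lengths.*

Both the pricing and the final step rest on the following lemma.

**Lemma 1.** *Let $\mathcal C$ be a family of disjoint subsets, called cells, of the ground set $E$ of a matroid. Let $Z$ be the set of points in no cell. Call a basis* admissible *if it has at most one point per cell, and suppose some admissible basis avoids $Z$. For any real weights $c$, the function*

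$$W_c(U)=\max\{c(B): B\text{ admissible},\ B\cap Z\subseteq U\},\qquad U\subseteq Z,$$

*is monotone and submodular. A basis attaining it can be found in polynomial time.*

*Proof.* Monotonicity is immediate, and (F3) gives the algorithm.

For $p\in\mathbb R_{\ge0}^{\mathcal C}$, let $c^p(x)=c(x)-p_C$ for $x\in C$, and $c^p(x)=c(x)$ for $x\in Z$. Let $\phi(U,p)$ be the largest $c^p$-weight of a basis contained in $(E\setminus Z)\cup U$. By (F3) and LP duality,

$$W_c(U)=\min_{p\ge0}\Big(\phi(U,p)+\sum_C p_C\Big).$$

Let $r$ be the rank function and let $L_t(U,p)=\{x\in(E\setminus Z)\cup U: c^p(x)>t\}$. For any $t_0$ below all the weights, the greedy algorithm gives

$$\phi(U,p)=r(E)\,t_0+\int_{t_0}^\infty r(L_t(U,p))\,dt.$$

Take minimizers $p,p'$ for $U,U'$, and let $\wedge,\vee$ denote the coordinatewise minimum and maximum. The union of $L_t(U,p)$ and $L_t(U',p')$ is $L_t(U\cup U',p\wedge p')$. Their intersection is $L_t(U\cap U',p\vee p')$. Since $r$ is submodular and $p\wedge p'+p\vee p'=p+p'$, we obtain $W_c(U\cup U')+W_c(U\cap U')\le W_c(U)+W_c(U')$. □

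**Cells and weights:** Put $g=\delta/5$, and take the cells

$$C_s=\{x:d(x,s)<2g\},\qquad s\in S_0.$$

Points in different cells are more than $g$ apart. We call the points of $Z=\mathcal X\setminus\bigcup_s C_s$ *far*.

Fix a basis $O$ attaining $\mathrm{OPT}_\delta$. Cells have diameter less than $4g$, so $O$ and $S_0$ are both admissible. If $f(O)=0$, then $S_0$ suffices. Otherwise, one of the values $\tau=2^jf(\{v\})$, with $v\in\mathcal X$ and $0\le j\le\log_2k$, satisfies $\tau\le f(O)<2\tau$. We try all positive values of this form and keep the best output. Set $\kappa=\tau/(4\alpha k)$.

The algorithm keeps a growing set $Y$ and weights $w\ge0$ that vanish outside $Y$. The operation ABSORB$(B)$ adds the points of $B\setminus Y$ to $Y$ one at a time, setting $w(x)=f(\{x\}\mid Y)$ just before $x$ is added. It raises both $f(Y)$ and $w(B)$ by $f(B\mid Y)$. Submodularity gives

$$w(T)\le f(T)\quad\text{for every }T. \tag{3}$$

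The algorithm also keeps a set $U$ of far points, pairwise at least $g$ apart, and a basis $S\subseteq Y$ attaining $W_w(U)$. For a far point $x\notin U$, define

$$N(x)=\{u\in U:d(u,x)<g\},\qquad U^x=(U\setminus N(x))+x,$$

and give $x$ the price

$$\pi(x)=W_w(U)-W_w(U\setminus N(x)).$$

Consider the exchange graph of $S$ for $\mathcal M$ and for the matroid that allows one point per cell and any number of far points. Give each vertex the length

$$\ell(v)=\begin{cases}1+\lfloor 2w(v)/\kappa\rfloor & v\in S,\\ 1+\lfloor 2\pi(v)/\kappa\rfloor & v\in Z\setminus U,\\ 1&\text{otherwise.}\end{cases}$$

An arc has the length of its head. A closed walk $Q$ with vertex set $V(Q)$ is *profitable* if $f(V(Q)\mid Y)>\kappa\,\ell(Q)$.

> **Algorithm 1** (for a guess $\tau$)
>
> Set $Y\leftarrow\emptyset$, $w\leftarrow0$, $U\leftarrow\emptyset$, $S\leftarrow S_0$, and ABSORB$(S)$.
>
> While $f(Y)<\tau$:
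>
> 1. For each $y\in S$ and each integer budget up to $2k+16\alpha k$, run orienteering from $y$ to $y$ with reward $f(\cdot\mid Y)$. If no returned walk is profitable, leave the loop.
> 2. Compute the basis $B$ of Lemma 2, and ABSORB$(B)$.
> 3. If $B$ has a far point $x\notin U$ and $W_w(U^x)>W_w(U)$, set $U\leftarrow U^x$.
> 4. Let $S$ attain $W_w(U)$, and ABSORB$(S)$.
>
> Return the basis $S^*$ of Lemma 5.

**Lemma 2.** *From a profitable walk we can compute an admissible basis $B\ne S$ with at most one far point outside $U$ and with $f(B\mid Y)>\kappa\,\ell(B\triangle S)$.*

*Proof.* Order the points of $V(Q)\setminus Y$. Let $\mu(x)$ be the marginal value of $x$ given $Y$ and its predecessors, and put $\mu=0$ elsewhere. Then $\mu(V(Q))=f(V(Q)\mid Y)$, and $\mu(T)\le f(T\mid Y)$ for every $T$.

Set $c(y)=\kappa\ell(y)$ for $y\in S$, and $c(x)=\mu(x)-\kappa\ell(x)$ for $x\notin S$. With the lengths of (F2), the walk has length at most $\kappa\ell(Q)-\mu(V(Q))<0$. It therefore contains a negative cycle, so $W_c(Z)>c(S)$.

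We have $W_c(U)\ge c(S)$. If equality holds, submodularity gives a far point $x$ with $W_c(U+x)>c(S)$. In either case we find an admissible $B$ with at most one far point outside $U$ and with $c(B)>c(S)$. This inequality reads $\mu(B\setminus S)>\kappa\ell(B\triangle S)$. □

**Lemma 3.** *The loop runs $O(\alpha k)$ times and maintains $w(S)=W_w(U)\ge f(Y)/4$.*

*Proof.* Initially $w(S)=W_w(\emptyset)=f(Y)$. In one iteration, let $\Gamma=f(B\mid Y)$, and let $w'$ be the weights after step 2. That step raises $f(Y)$ by $\Gamma>\kappa$, which bounds the number of iterations. Moreover,

$$w'(B)\ge w(S)-w(S\setminus B)+\Gamma.$$

If $B$ has no new far point, then $\Gamma>2w(S\setminus B)$, so $W_{w'}(U)\ge w(S)+\Gamma/2$.

If $B$ has a new far point $x$, then $\Gamma>2w(S\setminus B)+2\pi(x)$. Lemma 1 and $w'\ge w$ give

$$\begin{aligned}W_{w'}(U)+W_{w'}(U^x)&\ge W_{w'}(U+x)+W_{w'}(U\setminus N(x))\\&\ge w'(B)+w(S)-\pi(x)\\&\ge 2w(S)+\Gamma/2.\end{aligned}$$

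So in both cases, after step 3 the value $W_{w'}(U)$ is at least $w(S)+\Gamma/4$. The absorption in step 4 raises $w(S)$ and $f(Y)$ equally. It changes weights only on $S$, so $S$ remains optimal. □

**Lemma 4.** *For the correct guess $\tau$, the loop ends with $w(S)\ge f(O)/(8(\alpha+1))$.*

*Proof.* If $f(Y)\ge\tau$, Lemma 3 gives $w(S)>f(O)/8$. Suppose instead that step 1 finds no profitable walk.

Since $div(O)\ge2g$, the sets $N(o)$ for $o\in O\cap(Z\setminus U)$ are disjoint. Remove them from $U$ one after another. By submodularity, removing $N(o)$ lowers $W_w$ by at least $\pi(o)$. Since $W_w\ge0$, we get $\sum_o\pi(o)\le w(S)$. Using also $w(S)\le f(Y)<\tau$,

$$\ell(S\triangle O)\le 2k+\frac{4w(S)}{\kappa}\le 2k+16\alpha k. \tag{4}$$

By (F1), $S\triangle O$ splits into cycles with at most $2k$ vertices each. Under fairness constraints, $y\to x$ is an arc exactly when $y$ and $x$ share a group. If a cycle contains two points of $S$ from one group, exchanging their successors splits it in two. So in every case we may assume that each cycle has at most $q$ arcs.

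Every such cycle $K$ satisfies $f(V(K)\mid Y)\le\alpha\kappa\ell(K)$. Otherwise the call at a point of $S$ on $K$, with budget $\ell(K)$, would return a profitable walk. That call is made, by (4). Since $O\cap S\subseteq Y$,

$$f(O)\le f(Y)+\alpha\kappa\,\ell(S\triangle O)\le 4w(S)+\frac\tau2+4\alpha\, w(S).$$

The claim follows from $\tau\le f(O)$. □

**Repairing the boundaries:** The basis $S$ may still contain a far point close to a point just inside a cell. A second use of Lemma 1 removes all such pairs.

**Lemma 5.** *We can compute a basis $S^*\subseteq S\cup S_0$ with $div(S^*)\ge g$ and $w(S^*)\ge w(S)/2$.*

*Proof.* Restrict $\mathcal M$ to $E=S\cup S_0$, and use the smaller cells $I_s=\{x\in E:d(x,s)<g\}$. The points of $E$ in no small cell form two sets:

$$A=S\cap\bigcup_s(C_s\setminus I_s),\qquad F=S\cap Z.$$

Let $\widehat W$ be the function of Lemma 1 for the small cells and the weights $w$. Both $S$ and $S_0$ are admissible for these cells, so

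$$\widehat W(A)+\widehat W(F)\ge\widehat W(A\cup F)+\widehat W(\emptyset)\ge w(S).$$

Let $S^*$ attain the larger of $\widehat W(A)$ and $\widehat W(F)$. Consider two of its points.

- If they lie in different cells $C_s,C_{s'}$, they are more than $g$ apart.
- If they lie in the same $C_s$, they are $s$ and the unique point of $S$ in $C_s$. They are not both in $I_s$, so they are at least $g$ apart.
- If both are far, they belong to $U$ and are at least $g$ apart.
- If exactly one is far, then $S^*$ avoids $A$, so the other lies in some $I_s$. Their distance exceeds $2g-g=g$. □

Lemmas 3–5 and inequality (3) prove Theorem 1. □

**A starting basis:** To obtain a constant diversity ratio, we construct $S_0$ by a layered search.

**Theorem 2.** *Given $g>0$ such that some basis $O$ has $div(O)\ge4g$, we can find a basis with diversity at least $g$ in time $k^{O(\log k)}\mathrm{poly}(n)$.*

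*Proof.* It suffices to enlarge by one an independent set $S$ with $|S|<k$ whose points are pairwise at least $g$ apart.

We keep *candidates*, pairwise at least $2g$ apart and arranged in layers $0,1,\dots$. The *blockers* of a candidate are the points of $S$ at distance less than $g$ from it. Different candidates have disjoint blockers. A candidate is *light* if it has one blocker and *heavy* if it has more.

We also keep an ordered list $L$. Between steps, it consists of the blockers of all light candidates and of all heavy candidates below the top layer. Each candidate $v$ remembers the prefix $L_v$ that formed the whole list when $v$ was inserted. We maintain

$$v\notin\mathrm{span}(S\setminus L_v). \tag{5}$$

Start with one empty layer and an empty list. Repeatedly apply Grow, or Open when Grow is impossible.

- **Grow.** Take a point $v\notin\mathrm{span}(S\setminus L)$ at distance at least $2g$ from all candidates, and insert it in the top layer. If it is light, append its blocker to $L$. If it has no blocker, call Collapse$(v)$.
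- **Open.** Append the blockers of the heavy candidates in the top layer to $L$ as one batch. Start a new empty layer.

Collapse$(v)$ works as follows.

1. If $S+v$ is independent, output it and stop.
2. Otherwise, the circuit in $S+v$ meets $L_v$, by (5). Let $s$ be its first point in the order of $L$, and let $v'$ be the candidate that $s$ blocks. Replace $S$ by $S-s+v$.
3. Delete all candidates inserted after $s$ was listed; these include $v$ but not $v'$. Delete $s$ and all later entries from $L$.
4. If $v'$ now has no blocker, call Collapse$(v')$.
5. Otherwise, $s$ came from the batch that opened the layer above $v'$. Remove the rest of that batch and all layers above $v'$. If $v'$ has become light, append its blocker to $L$.

Each swap keeps $S$ independent and $g$-separated, and gives no candidate a new blocker. For a surviving candidate $u$, the circuit avoids $L_u$. Hence $\mathrm{span}(S\setminus L_u)$ is unchanged and (5) persists. Successive swaps in a collapse use earlier and earlier entries of $L$, so the collapse ends.

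*The number of layers.* Suppose we apply Open with top layer $j$. At least $k-(|S|-|L|)\ge|L|+1$ points of $O$ lie outside $\mathrm{span}(S\setminus L)$. Each is at distance less than $2g$ from a candidate, and each candidate is that close to at most one point of $O$. So there are at least $|L|+1$ candidates.

Let $\sigma$ count the light candidates, and let $p_i$ count the heavy candidates in layer $i$. Then

$$\sigma+\sum_{i\le j}p_i\ \ge\ 1+\sigma+2\sum_{i<j}p_i,\qquad\text{so}\qquad p_j\ge1+\sum_{i<j}p_i.$$

Each lower layer is unchanged since the layer above it was last opened. By induction $p_j\ge2^j$. Since $p_j\le k$, there are $O(\log k)$ layers.

*Running time.* Let $n_i$ and $b_i$ count the candidates and the blockers of layer $i$. Consider the vector $(n_0,-b_0,n_1,-b_1,\dots)$, padded with zeros. A Grow step without a collapse raises $n_j$ for the top layer $j$. A collapse that ends at a candidate in layer $i$ keeps all candidates of layers up to $i$, leaves the lower layers unchanged, and lowers $b_i$.

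So every Grow step that produces no output increases the vector lexicographically. The vector has $O(\log k)$ entries of absolute value at most $k$, and at most $O(\log k)$ Open steps occur in a row. □

**Theorem 3.**

*(a) For the bases of any matroid, there is an $(O(\log k),20)$-approximation running in time $n^{O(\log k)}$. Under fairness constraints it is an $(O(\log m),20)$-approximation.*

*(b) A $\rho$-approximation for diversity alone and an $\alpha$-approximation for orienteering, as in Theorem 1, give a $(16(\alpha+1),5\rho)$-approximation with polynomial overhead. In particular, fairness constraints admit an $(O(m^\varepsilon),O(m))$-approximation in polynomial time for every fixed $\varepsilon>0$.*

*Proof.* For (a), Theorem 2 supplies $S_0$ with $div(S_0)\ge\delta=\gamma/4$. Apply Theorem 1 with the algorithm of [5], noting that $\mathrm{OPT}_\delta\ge\mathrm{OPT}_\gamma$. For (b), take $\delta=\gamma/\rho$. The last claim uses [1] and [21]. □

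## 4 Limits of approximation

We now show that a nearly logarithmic loss in utility cannot be avoided. We then use the same instances to evaluate the two-round algorithm for problem (1).

**The instances:** Fix integers $R,D\ge2$. Let $N_0$ be a single arc. The network $N_i$ consists of $R$ blocks in series, and each block consists of $D$ copies of $N_{i-1}$ in parallel.

From $N_h$ we build a fair selection instance with one *site* for each node other than the source. Every node $u$ other than the sink defines a group with quota 1. For each arc $(u,u')$, this group has a point at site $u'$. Unless $u$ is the source, it also has an *idle* point at site $u$. Distinct points are at distance $\eta$ if they share a site and at distance $\gamma>\eta$ otherwise. We have $R^h\le m\le(RD)^h$ and $n\le2(RD)^h$.

A fair set has diversity $\gamma$ if and only if its non-idle points form a source–sink path. Otherwise its diversity is $\eta$. Indeed, suppose no site is used twice. The head of a chosen arc cannot be idle, so every chosen arc continues to the sink. Chosen arcs have distinct heads, so they form one path, which contains the arc chosen by the source. The converse is immediate.

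Idle points will have no utility.

**Lemma 6.** *Let $h\ge1$ and $D=6h$. There are a fixed function $f^0$ and a random function $f$ on the arcs of $N_h$, both monotone and submodular with values in $[0,1]$, such that:*

1. *some source–sink path has $f$-value 1;*
2. *every source–sink path has $f^0$-value at most $6/h$;*
3. *for each fixed set $T$, $\Pr[f(T)\ne f^0(T)]\le(RD)^h e^{-R/(8h^2)}$.*

*For constant $h$, both functions take rational values computable in polynomial time.*

*Proof.* Put $\xi=1/(2h)$ and $\psi(t)=3t/(3+t)$. For $a\in[0,1]$ and $b\ge0$, define

$$H(a,b)=\psi\big(b+\min(a,\xi)\big)+\max(a-\xi,0)\,\psi'(b+\xi).$$

Its partial derivatives are

$$H_a=\psi'(b+\min(a,\xi)),\qquad H_b=H_a+\max(a-\xi,0)\,\psi''(b+\xi).$$

For $u\in[0,1]$ and $t\ge0$,

$$\psi'(t)+u\psi''(t)=\frac{9(3+t)-18u}{(3+t)^3}\ge0,\qquad \psi''(t)+u\psi'''(t)=\frac{54u-18(3+t)}{(3+t)^4}\le0.$$

Hence both partial derivatives are nonnegative and nonincreasing in both arguments. By concavity of $\psi$, we also have $H(a,b)\ge\psi(a+b)$, with equality when $a\le\xi$. Finally, $H(1,0)\ge\psi'(\xi)\ge1-\xi$.

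*The functions.* In every block at every level, mark one of the $D$ parallel copies independently and uniformly. Given $T$, an arc has value 1 if it is in $T$ and value 0 otherwise. For a copy of $N_i$ with $i\ge1$, let $Ra$ be the total value of its marked children and $Rb$ the total value of its other children. Give it the value

$$\min\{1,\ H(a,b)/(1-\xi)\}.$$

Let $f(T)$ be the value of $N_h$. Define $f^0$ in the same way with $\psi(a+b)$ in place of $H(a,b)$. It does not depend on the marks.

By induction, $a$ and $b$ are monotone submodular functions of disjoint sets of arcs. Adding an arc raises only one of them, by an amount that shrinks as $T$ grows. The gradient of $H$ also shrinks as $T$ grows. So the composition is monotone and submodular, and truncation preserves this. The same argument applies to $f^0$.

*Properties 1 and 2.* The path that always follows the marks has $(a,b)=(1,0)$ at every level, so its value is 1. Under $f^0$, all paths of $N_i$ have the same value $\theta_i$, where $\theta_0=1$ and

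$$\frac1{\theta_{i+1}}\ge(1-\xi)\Big(\frac1{\theta_i}+\frac13\Big).$$

Thus $1/\theta_h\ge(1-\xi)^h h/3\ge h/6$.

*Property 3.* Fix $T$, and compute $a$ and $b$ at each copy from the $f^0$-values of its children. The sum $t=a+b$ does not depend on the marks.

If $t\ge3/2$, both rules give the value 1. If $t<3/2$, then $a$ is an average of $R$ independent variables in $[0,1]$, with mean $t/D<\xi/2$. By Hoeffding's inequality, $a>\xi$ has probability at most $e^{-R/(8h^2)}$, and when $a\le\xi$ the rules agree. A union bound over the copies, followed by induction from the arcs upward, proves the claim. □

**Theorem 4.** *For every constant $c\ge1$ there is $c'>0$ such that the following holds for every function $\rho(n)\ge1$. No randomized algorithm making at most $2^{(\log n)^c}$ value queries is a $(c'\log m/\log\log m,\ \rho(n))$-approximation for all large $m$. This holds even if all quotas are 1 and there are only two nonzero distances.*

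*Proof.* Take $R=\lceil h^{c+4}\rceil$, $\gamma=1$ and $\eta<1/\rho(n)$. Then $\log n=O(h\log h)$, so $h=\Omega(\log m/\log\log m)$.

Fix the algorithm's random bits and run it against $f^0$. Its queries and its output do not depend on the marks. By Lemma 6 and a union bound, $f$ agrees with $f^0$ on all of them with probability $1-o(1)$. In that event the run against $f$ is identical. An output with diversity at least $1/\rho(n)$ is then a path with utility at most $6/h$, whereas $\mathrm{OPT}_1=1$. □

**The weighted sum:** Problem (1) lets an algorithm give up one objective. The next theorem shows that, when $m$ is unbounded, little more can be done.

**Theorem 5.** *Let $\varepsilon>0$ be fixed and let the number of groups be unrestricted.*

*(a) A polynomial-time $\rho$-approximation for fair Max-Min diversification gives a randomized polynomial-time $(\rho+\frac e{e-1}+\varepsilon)$-approximation for problem (1).*

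*(b) For a constant $c\ge2$, a polynomial-time $c$-approximation for problem (1) in the value-oracle model gives a polynomial-time $(c-1+\varepsilon)$-approximation for fair Max-Min diversification. The latter is deterministic if the former is.*

*(c) Problem (1) is NP-hard to approximate within $3-\varepsilon$, even for explicit coverage functions.*

*Proof.* (a) This is the two-round algorithm with a sharper count. Repeating the algorithm of [3] gives a set $S_1$ within $\frac e{e-1}+\varepsilon$ of the best utility, with high probability. Let $S_2$ be within $\rho$ of the best diversity. The optimum of (1) is at most $(\frac e{e-1}+\varepsilon)f(S_1)+\rho\lambda\,div(S_2)$, so the better of the two sets suffices.

(b) Let $I$ be a diversification instance, and guess its optimum $\gamma$ among the pairwise distances. Truncate its distances at $\gamma$. Add the instance built from $N_h$, with separate groups and at distance $\gamma$ from every point of $I$. The result is a metric. The points of $I$ have no utility.

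Choose

$$\lambda=\frac{c-1+\varepsilon}{\gamma},\qquad h=\Big\lceil\frac{6c}\varepsilon\Big\rceil,\qquad \eta<\min\Big\{\gamma,\frac{\varepsilon}{c\lambda}\Big\},$$

and let $R$ be the input size of $I$ plus a sufficiently large constant. Under $f$, the optimum of (1) is $c+\varepsilon$. A successful output therefore has value at least $1+\varepsilon/c$.

Run the algorithm against the computable function $f^0$. By Lemma 6, except with exponentially small probability over the marks, this run equals the run against $f$, and the two functions agree on the output.

An output that uses a site twice has value at most $1+\lambda\eta<1+\varepsilon/c$. So a successful output contains a path, and its utility is at most $6/h\le\varepsilon/c$. It follows that $\lambda\,div\ge1$. Its restriction to $I$ thus has diversity at least $\gamma/(c-1+\varepsilon)$.

The simulation never uses the marks. It is therefore deterministic if the given algorithm is. Otherwise, repetition restores the success probability.

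(c) We use the following form of Feige's hardness theorem [9]. For each $\xi>0$, given subsets $T_1,\dots,T_D$ of a universe $\Omega$ and an integer $R$, it is NP-hard to distinguish two cases.

- *Yes:* some $R$ of the sets cover $\Omega$.
- *No:* for each $x\le R$, any $x$ sets cover at most a $1-(1-1/R)^x+\xi$ fraction of $\Omega$.

We may assume $R\ge1/\xi$, since smaller instances can be solved exhaustively.

An arc of $N_h$ lies in parallel copies numbered $a_1,\dots,a_h$, from the top level down. Let it cover $T_{a_1}\times\dots\times T_{a_h}$, and let $f$ be the covered fraction of $\Omega^h$. In the Yes case, some path has value 1.

In the No case, let $\theta_i$ be the best value of a path in $N_i$. Fix a path and a point of $\Omega^{i-1}$, and let $x$ be the number of blocks whose subpath covers that point. Averaged over the points, $x$ is at most $R\theta_{i-1}$. By concavity,

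$$\theta_i\le1-(1-1/R)^{R\theta_{i-1}}+\xi\le1-e^{-\theta_{i-1}}+2\xi.$$

The map $\theta\mapsto1-e^{-\theta}$ is increasing and 1-Lipschitz on $[0,\infty)$, and its iterates tend to 0. So $\theta_h$ is arbitrarily small for a large constant $h$ and a small constant $\xi$.

Reduce the same input to Independent Set. Put adjacent vertices at distance 1 and other pairs at distance 2, and make them one group whose quota is the target size. Join the two instances as in (b), with $\gamma=2$ and $\lambda=1$. The Yes case has optimum 3. The No case has optimum at most $1+\max(\eta,\theta_h)$, which can be made arbitrarily close to 1. □

Thus, whenever the best polynomial-time ratio $\rho^*$ for fair diversity is a constant, the best ratio for problem (1) lies between $\rho^*+1$ and $\rho^*+e/(e-1)$. Here both ratios are infima over randomized algorithms. The two-round method with the best subroutines is then optimal up to an additive $0.582$.

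We have not closed that last gap, and we have not optimized the constant 20. Our constant diversity ratio also takes quasi-polynomial time. In polynomial time, Theorem 3(b) is only as strong as the subroutines supplied to it.
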